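# The Price of Voting in Hierarchical Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Bayesian optimization draws $M$ hyperparameter samples per round and must turn them into one query. A recent proposal lets every sample nominate a candidate and queries their medoid, so that outliers are outvoted. We determine the Bayesian regret of such rules, assuming a correct hierarchical prior, exact sampling and a finite domain. Our upper bounds cover UCB and Thompson candidates, for finite kernel families and for Matérn or squared exponential hyperpriors of bounded support. Every rule that selects one of $M\ge2$ candidates has regret $\tilde O(\sqrt{G_TT}+G_T^{1/M}T^{1-1/M})$, where $G_T$ is an information-gain complexity. In the worst case over priors and dimensions, the medoid of $M\ge3$ UCB candidates does no better. Outvoting $1\le b<M/2$ outliers forces the worst-case exponent $b/(b+1)$, which a simple trimmed rule attains. With Thompson candidates and known noise, this exponent is exact for every fixed hyperprior of the Matérn or squared exponential type above. In that setting, the medoid of an odd number $M\ge3$ of candidates has regret $T^{1-2/(M+1)+o(1)}$. Finally, we give examples in which every candidate-selection rule is polynomially better than maximizing the mean or median of the UCBs.

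## 1 Introduction

Bayesian optimization (BO) uses a Gaussian process (GP) to decide where to evaluate an expensive function. The GP's hyperparameters are rarely known. Hierarchical BO therefore samples them from their posterior and combines the resulting models, usually by averaging acquisition functions (AFs) [2, 3].

Margraf et al. [1] propose to defer this combination: each model maximizes its own AF, and the medoid of the maximizers is queried. They bound the regret assuming that, in every round, most models are accurate, their candidates cluster, and all other candidates lie outside the cluster. Their analysis holds the kernels fixed, whereas their implementation resamples them in every round. They leave open both the resampled algorithm and the question of which hyperpriors satisfy their assumptions.

However, a minority of posterior samples is not simply noise. A hypothesis of posterior probability $p$ is true with probability $p$. A rule that outvotes $b$ samples tests it only at a rate of order $p^{b+1}$. Hypotheses of probability about $T^{-1/(b+1)}$ can therefore remain untested for $T$ rounds. We show that this effect determines the regret exponent. Our **contributions**, all for a correct prior on a finite domain, are as follows:

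- We bound the regret of every rule that selects a candidate, with hyperparameters resampled in each round. We need no majority or separation assumption, only a finite kernel family or a bounded Matérn or squared exponential family (Theorem 2).
- We find the minimax regret of rules that outvote $b\geq1$ samples. For UCB candidates and $N\le T$ kernels of rank at most two, it is
$$\tilde\Theta\Big(\sqrt{NT}+\tfrac{b+1}{M}\,N^{1/(b+1)}T^{b/(b+1)}\Big).$$
In high dimension, the worst-case regret of the medoid equals that of the worst possible selection rule, up to logarithms (Theorem 3).
- For Thompson candidates and known noise, we show that the exponent $b/(b+1)$ is unavoidable for every fixed nondegenerate prior (Theorem 4).
- We separate the levels of aggregation by lower bounds for the mean and median of the UCBs (Theorem 1).

## 2 Hierarchical Bayesian Optimization

We maximize a function $f$ on a finite set $\mathcal X\subset\mathbb R^d$. Hyperparameters $\theta^*$ are drawn from a hyperprior on $\Theta$, and then $f\sim\mathcal{GP}(0,k_{\theta^*})$, where $k_\theta(x,x)\le1$. We observe $y_t=f(x_t)+\xi_t$ with independent noise $\xi_t\sim\mathcal N(0,\lambda_{\theta^*})$, where $0<\lambda_-\le\lambda_\theta\le\lambda_+$. The Bayesian regret is
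$$\mathrm{BR}_T=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_x f(x)-f(x_t).$$
Write $\mu_{\theta,t}$ and $\sigma_{\theta,t}$ for the GP posterior mean and standard deviation after $t$ observations. The maximum information gain is $\gamma_T(\theta)=\max_{x_1,\dots,x_T}\frac12\ln\det(I+K_\theta/\lambda_\theta)$, where $K_\theta$ is the kernel matrix of the queries. Throughout, $M,T\ge2$.

In round $t$ we draw $\theta^1,\dots,\theta^M$ independently from the hyperposterior. Draw $j$ yields an AF $\alpha_t^j$ of one of two types:

- **UCB:** $\alpha^j_t=\mu_{\theta^j,t-1}+\beta\sigma_{\theta^j,t-1}$, with $\beta^2=2\ln(4|\mathcal X|MT^2)$.
- **Thompson:** $\alpha_t^j$ is a sample from the GP posterior under $\theta^j$.

The *candidate* $x_t^j$ is a maximizer of $\alpha_t^j$, and its *value* is $v_t^j=\max_x\alpha_t^j(x)$. Ties are broken uniformly and independently. A *rule* chooses $x_t$ using the history, the draws and independent randomness.

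**Assumption 1.** *One of the following holds.*

- **(F)** *$\Theta$ is finite. We set $G_T=|\Theta|+\sum_\theta\gamma_T(\theta)$.*
- **(S)** *$k_\theta$ is a Matérn kernel of fixed smoothness $\nu$ or a squared exponential (SE) kernel. The logarithms of its $d$ lengthscales, its output variance and the noise variance range over a compact box $\Theta$. We set $G_T=1+\max_\theta\gamma_T(\theta)$.*

The hyperprior on $\Theta$ is arbitrary. The notation $\tilde O$ hides powers of $\ln(|\mathcal X|MT)$, constants depending on $\lambda_\pm$, and $\ln|\Theta|$ under (F). Under (S), the constants also depend on $d$, $\nu$ and the box, and the power of the logarithm depends on $d$.

## 3 Related Work

One line of work uses a single model in each round. Sandberg and Haghir Chehreghani [5] bound the Bayesian regret of Thompson sampling over finitely many GP priors, repairing earlier analyses such as [6]. Ziomek et al. [7] eliminate priors that predict badly, and Wang [8] studies GP-UCB with fitted covariance parameters. These results do not cover a vote among several samples.

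Another line explains why posterior sampling explores enough. Russo and Van Roy [9] transfer confidence bounds from the truth to a sample. Agrawal and Goyal [10] and Abeille and Lazaric [11] charge the regret to rounds in which the sample is optimistic. Our upper bound builds on both ideas. It uses the whole distribution of the selected value, because a vote may select an optimistic sample with arbitrarily small probability.

Too little exploration is known to be costly. Phan et al. [12] show that small errors in posterior sampling can cause linear regret. Fan and Glynn [13] obtain heavy regret tails using changes of measure in the style of Lai and Robbins [14], a technique we use for Theorem 4. The trimming step of our rule is the smallest-majority-ball device from robust estimation [15].

To our knowledge, the only earlier regret bounds for the medoid rule are the conditional bounds of [1]. Those allow misspecification, which we do not consider. In exchange, we analyze the resampled algorithm, remove the conditions on the ensemble, and prove matching lower bounds.

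## 4 Early Aggregation

An *early* rule maximizes $\rho(\alpha_t^1(x),\dots,\alpha_t^M(x))$ for some aggregator $\rho$. Alternatively, it applies $\rho$ pointwise to the means and to the standard deviations, and maximizes the resulting UCB. For $b<M/2$, we say that $\rho$ *ignores $b$ arguments* if it returns the common value whenever $M-b$ of its arguments are equal. The median is an example.

**Theorem 1 (Early aggregation).** *Consider UCB acquisition, unit noise and $N\ge2$. There is a universal $c>0$ such that the following hold.*

*(a) Let $1\le b<M/2$ and $r=b+1$. For some hyperprior on $N+1$ kernels of rank at most two, every early rule whose aggregator ignores $b$ arguments has*
$$\mathrm{BR}_T\ge c\min\{T,\ \tfrac rM\,N\,T^{1-1/r}\}.$$

*(b) Let $M\ge3$ and $T\le2^{-M-1}N^{\lfloor M/2\rfloor}$. For some hyperprior on $N$ kernels of rank two, the early rule using the mean has $\mathrm{BR}_T\ge cT/\beta$.*

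The proof is in Appendix A.3. In both examples, each kernel favors a different point. An early rule explores such a point only when many samples agree on that same point. The mean and the median can thus make little progress for $N^{\Omega(M)}$ rounds.

## 5 Deferred Aggregation

We now consider rules that aggregate the candidates.

**Definition 1.** *A* selection rule *always queries a candidate. For $b<M/2$, a rule is* $b$-robust *if it queries $x$ whenever at least $M-b$ candidates equal $x$.*

The medoid minimizes $\sum_j\|x-x_t^j\|_2$ over the candidates $x$. By the triangle inequality, it is $b$-robust for every $b<M/2$. The following rule lets us choose $b$.

**Definition 2 (Trimmed rule).** *Among the closed balls that are centered at a candidate and contain at least $M-b$ candidates, take one of least radius. Query the candidate of largest value in that ball.*

Suppose $M-b$ candidates lie within distance $\varrho$ of a point $z$. The chosen ball then has radius at most $2\varrho$, and it contains one of these candidates because $2b<M$. The query is therefore within $5\varrho$ of $z$. So the trimmed rule localizes as the medoid does in [1], and taking $\varrho=0$ shows that it is $b$-robust.

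### 5.1 Regret of Candidate Selection

**Theorem 2 (Upper bounds).** *Under Assumption 1, with UCB or Thompson candidates,*
$$\mathrm{BR}_T=\tilde O\Big(\sqrt{G_TT}+A\,G_T^{1/r}\,T^{1-1/r}\Big)$$
*in each of the following cases:*

*(a) for every selection rule, with $r=M$ and $A=1$;*

*(b) for the trimmed rule with $1\le b<M/2$, with $r=b+1$ and $A=2r/M$;*

*(c) for every selection rule that follows a strict majority of equal candidates, including the medoid, with $r=\lfloor M/2\rfloor+1$ and $A=|\mathcal X|$.*

The proof, in Appendices A.1 and A.2, has two steps. We first construct a confidence band that narrows along any sequence of queries, even though the kernel is unknown. We then compare each candidate's value with the best lower confidence bound. The excess for the true model controls the regret, and the excess for the selected model is at most the width of the band at the query. The parameters $r$ and $A$ relate the distributions of these two excesses.

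**Remark 1.** On the examples of Theorem 1, $G_T=O(N\ln T)$. Fix $M\ge4$, and let $T$ be of order $N^{\lfloor M/2\rfloor}$. Then every selection rule has average regret $\tilde O(N^{-(\lfloor M/2\rfloor-1)/M})$. On the corresponding examples, the average regret of the median is bounded below by a constant, and that of the mean by $c/\beta$.

### 5.2 The Price of Robustness

**Theorem 3 (Worst-case lower bounds).** *Consider UCB candidates, unit noise, $2\le N\le T$, and hyperpriors on at most $N+1$ kernels of rank at most two. There is a universal $c>0$ such that the following hold.*

*(a) Let $1\le b<M/2$ and $r=b+1$. There are two such hyperpriors such that every $b$-robust rule has, on one of them,*
$$\mathrm{BR}_T\ge c\Big(\sqrt{NT}+\tfrac rM\,N^{1/r}T^{1-1/r}\Big).$$

*(b) Let $M\ge3$. There is such a hyperprior, on $O(M^2NT)$ points in dimension $O(\ln(MNT))$, for which the medoid has*
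$$\mathrm{BR}_T\ge c\,N^{1/M}T^{1-1/M}.$$

The proof is in Appendix A.3. Part (a) matches Theorem 2(b) in $T$, $N$, $M$ and $b$, up to logarithms. Part (b) matches Theorem 2(a). In that example the dissenting candidates are all far from each other, so one central candidate defeats all the others.

These examples depend on the horizon. For Thompson candidates, the same price is paid on every nondegenerate prior.

**Theorem 4 (Every prior pays).** *Fix $\mathcal X$ with $|\mathcal X|\ge2$, a known noise variance, and $1\le b<M/2$. Fix a hyperprior whose kernel matrices on $\mathcal X$ have all their eigenvalues in a common compact subset of $(0,\infty)$. With Thompson candidates, every $b$-robust rule has*
$$\mathrm{BR}_T\ge T^{\,b/(b+1)-o(1)}\qquad\text{as }T\to\infty.$$

The proof is in Appendix A.4. On a fixed domain, family (S) meets the eigenvalue condition by compactness and strict positive definiteness. It also has $G_T=O(\ln T)$. Theorems 2 and 4 therefore give exact exponents.

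**Corollary 1.** *Fix $M$, a domain with at least two points, a known noise variance, and any hyperprior of type (S). Use Thompson candidates. The trimmed rule with $1\le b<M/2$ has $\mathrm{BR}_T=T^{b/(b+1)+o(1)}$. For odd $M\ge3$, the medoid has*
$$\mathrm{BR}_T=T^{\,1-\frac2{M+1}+o(1)}.$$

**Remark 2.** For $M=16$, the ensemble size used in [1], the medoid's exponent in the setting of Corollary 1 lies between $7/8$ and $8/9$. Its worst-case exponent with UCB candidates is $15/16$. Outvoting only one sample keeps the exponent at $1/2$.

**Remark 3.** The loss comes from rare runs. By inequality (4) below, every selection rule queries an $\varepsilon$-optimal point with probability $1-\eta$ once $T$ exceeds $G_T\,\varepsilon^{-2}(3/\eta)^M$, up to the factors hidden in $\tilde O$. Thus $M$ affects the dependence on the failure probability but not the power of $\varepsilon$. Experiments with few seeds may miss the effect.

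## 6 Conclusion and Future Work

Deferring aggregation gives a regret guarantee that the mean and the median of the UCBs lack. Robustness has a separate cost: outvoting $b$ posterior samples raises the optimal worst-case exponent to $b/(b+1)$. The trimmed rule attains this exponent without the factor $|\mathcal X|$ in our majority bound for the medoid.

Natural next steps are to treat expected improvement, to allow unbounded hyperpriors, and to find a fixed-prior analogue of Theorem 4 for UCB.

**Limitations.** The results concern Bayesian regret with a correct prior, exact sampling and a finite domain. They do not measure the benefit of robustness under misspecification. Theorem 3(b) uses random tie-breaking. The lower bounds for robust rules apply to rules that outvote a minority with certainty. A selection rule that follows a uniformly random candidate half of the time is not robust, and Lemma 2 with $A=0$ gives it regret $\tilde O(\sqrt{G_TT})$.

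## A Proofs

Let $\mathcal H_t$ denote the history before the draws of round $t$, and put $\delta=1/(MT)$. Define the *oracle AF* by $\alpha_t^0=\mu_{\theta^*,t-1}+\beta\sigma_{\theta^*,t-1}$ for UCB, and by $\alpha_t^0=f$ for Thompson candidates. Given $\mathcal H_t$, the functions $\alpha_t^0,\alpha_t^1,\dots,\alpha_t^M$ are independent and identically distributed.

### A.1 Confidence Bands with an Unknown Kernel

**Lemma 1.** *Under Assumption 1, there are $\mathcal H_t$-measurable functions $L_t\le U_t$ and a number $C=\tilde O(G_T)$ such that, for every rule:*

*(B1) For each $t\le T$, with probability at least $1-\delta$, both $|f|\le\beta$ and $L_t\le f\le\alpha_t^0\le U_t$ hold on $\mathcal X$.*

*(B2) The widths $w_t=\min\{2\beta,\,U_t(x_t)-L_t(x_t)\}$ satisfy $\mathbb E\sum_{t\le T}w_t^2\le C$.*

*Proof.* By Gaussian tail bounds, the events $|f|\le\beta$ and $|f-\mu_{\theta^*,t-1}|\le\beta\sigma_{\theta^*,t-1}$ each fail with probability at most $\delta/4$. For (B1), it remains to make the band contain $\mu_{\theta^*,t-1}\pm\beta\sigma_{\theta^*,t-1}$, with an additional failure probability of at most $\delta/2$.

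Let $e_t=y_t-\mu_{\theta^*,t-1}(x_t)$. Given $\theta^*$, $\mathcal H_t$ and $x_t$, this is a centered Gaussian with variance at most $S^2=1+\lambda_+$. Let $\bar\sigma_t=\sup_\theta\sigma_{\theta,t}$. By [4, Lemmas 5.3 and 5.4], every query sequence satisfies
$$\sum_{t\le T}\sigma^2_{\theta,t-1}(x_t)\le\frac{2\gamma_T(\theta)}{\ln(1+1/\lambda_\theta)}.\tag{1}$$

**Case (F).** Summing (1) over $\theta$ gives $\sum_t\bar\sigma_{t-1}^2(x_t)=O(G_T)$. Define
$$d_t(\theta)=\mu_{\theta,t-1}(x_t)-\mu_{\theta^*,t-1}(x_t),\qquad \mathcal L_t(\theta)=\sum_{s<t}\big(y_s-\mu_{\theta,s-1}(x_s)\big)^2,$$
and let $\eta=4S^2\ln(2|\Theta|/\delta)$. For each $\theta$, the process $\exp\big(\sum_{s<t}[d_se_s/(2S^2)-d_s^2/(8S^2)]\big)$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/2$, for all $t$ and $\theta$,
$$\mathcal L_t(\theta)-\mathcal L_t(\theta^*)=\sum_{s<t}(d_s^2-2d_se_s)\ge\tfrac12\sum_{s<t}d_s(\theta)^2-\eta.$$

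Put $\Theta_t=\{\theta:\mathcal L_t(\theta)\le\min\mathcal L_t+\eta\}$. On this event, $\theta^*\in\Theta_t$, and every $\theta\in\Theta_t$ satisfies $\sum_{s<t}d_s(\theta)^2\le4\eta$. Set
$$U_t=\max_{\theta\in\Theta_t}(\mu_{\theta,t-1}+\beta\sigma_{\theta,t-1}),\qquad L_t=\min_{\theta\in\Theta_t}(\mu_{\theta,t-1}-\beta\sigma_{\theta,t-1}).$$
Then (B1) holds, and
$$w_t^2\le8\max_{\theta\in\Theta_t}\min\{\beta^2,d_t(\theta)^2\}+8\beta^2\bar\sigma_{t-1}^2(x_t).$$
For each $\theta$, consider the last round in which it belongs to $\Theta_t$. This shows that, on the same event, the first terms sum to at most $8|\Theta|(4\eta+\beta^2)$. The complementary event contributes at most $4\beta^2T\delta$ to the expectation. This proves (B2).

**Case (S).** Constants $c_i$ below depend only on the family. The kernel has spectral density
$$s_\theta(\omega)=\sigma_f^2\Big(\prod_i\ell_i\Big)\,\psi\Big(\sum_i\ell_i^2\omega_i^2\Big),$$
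where $\ell_i$ are the lengthscales and $\sigma_f^2$ is the output variance. Here $\psi(u)$ is proportional to $(2\nu+u)^{-\nu-d/2}$ for Matérn and to $e^{-u/2}$ for SE.

*Step 1: variances.* Let $\theta_0\in\Theta$ have the shortest lengthscales. Since $\psi$ is decreasing, $s_\theta\le c_1s_{\theta_0}$ and $\lambda_\theta\le c_1\lambda_{\theta_0}$. The posterior variance is the least mean squared error of a linear predictor, so $\bar\sigma_t^2\le c_1\sigma_{\theta_0,t}^2$. By (1), $\sum_t\bar\sigma_{t-1}^2(x_t)=O(G_T)$.

*Step 2: the posterior mean is holomorphic in $\theta$.* Let each log-hyperparameter vary in a complex disc of radius $\tau=c_2/\ln T$ around a point of $\Theta$, where $c_2$ is small. Write $u=\sum_i\ell_i^2\omega_i^2$ and $u_0=\sum_i|\ell_i|^2\omega_i^2$. Then $|\arg u|\le2\tau$ and $\operatorname{Re}u\ge u_0/2$, so $|\psi(u)|\le\psi(u_0/2)$. This gives an integrable envelope for $s_\theta$. Hence $k_\theta(x,x')$ is holomorphic and uniformly bounded. Also $\operatorname{Re}\lambda_\theta\ge\lambda_-/2$.

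For Matérn, $|\arg s_\theta|\le(2d+2\nu+1)\tau\le\pi/2$ for all $\omega$. For SE, $|\arg s_\theta|\le(d+1+u_0)\tau$. In that case, first choose $c_3$ so that $\int_{u_0>c_3\ln T}|s_\theta|\le\lambda_-/(4T)$. Then choose $c_2$ so that $|\arg s_\theta|\le\pi/2$ whenever $u_0\le c_3\ln T$.

For at most $T$ queries and any complex vector $z$, we have $|\sum_sz_se^{i\omega\cdot x_s}|^2\le T\|z\|^2$. For both kernels it follows that
$$\operatorname{Re}z^*(K_\theta+\lambda_\theta I)z=\int\Big|\sum_sz_se^{i\omega\cdot x_s}\Big|^2\operatorname{Re}s_\theta(\omega)\,d\omega+\|z\|^2\operatorname{Re}\lambda_\theta\ge\tfrac{\lambda_-}4\|z\|^2.$$
The matrix therefore has an inverse of norm at most $4/\lambda_-$, and $\theta\mapsto\mu_{\theta,t-1}(x)$ is holomorphic.

Put $Y=\beta(1+\sqrt{\lambda_+})$. If all earlier observations satisfy $|y_s|\le Y$, then $|\mu_{\theta,t-1}(x)|\le H:=c_4TY$ on these discs. If some $|y_s|$ exceeds $Y$, we set $L_t=U_t=0$ in all later rounds. Such an observation occurs together with $|f|\le\beta$ with probability at most $\delta/4$. The remaining steps concern the rounds before it.

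*Step 3: linearization.* Partition $\Theta$ into $O(\tau^{-d-2})$ boxes of side at most $\tau$. On each box, expand $\mu_{\theta,t-1}(x)$ in powers of $(\theta-\text{center})/\tau\in[-\frac12,\frac12]^{d+2}$. By Cauchy's estimates, every coefficient has modulus at most $H$. Keeping the degrees below $m$ in each variable leaves an error of at most $H(d+2)2^{d+2-m}$. This is at most $1/T$ for some $m=O(\ln(HT))$.

Let $\phi(\theta)\in\mathbb R^F$ list the retained monomials of the box containing $\theta$, with zeros for the other boxes. Let $a_t(x)\in\mathbb R^F$ list the coefficients of all boxes. Then $F=O((m/\tau)^{d+2})=\tilde O(1)$, and
$$|\mu_{\theta,t-1}(x)-\langle\phi(\theta),a_t(x)\rangle|\le1/T,\qquad\|\phi(\theta)\|\le2^{d+2},\qquad\|a_t(x)\|^2\le FH^2.$$
The vector $a_t(x)$ is determined by $\mathcal H_t$.

*Step 4: regression.* Put $a_s=a_s(x_s)$. Then $y_s=\langle\phi(\theta^*),a_s\rangle+\zeta_s+e_s$ with $|\zeta_s|\le1/T$. Define
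$$V_t=I+\sum_{s<t}a_sa_s^\top,\qquad\hat\phi_t=V_t^{-1}\sum_{s<t}a_sy_s,\qquad\Lambda=F\ln(1+TH^2).$$
The trace bound gives $\ln\det V_t\le\Lambda$. By [16, Theorem 1], with probability at least $1-\delta/4$, for all $t$,
$$\Big\|\sum_{s<t}a_se_s\Big\|^2_{V_t^{-1}}\le S^2\big(\ln\det V_t+2\ln(4/\delta)\big).$$
Also $\|\sum_{s<t}a_s\zeta_s\|_{V_t^{-1}}\le\|\zeta\|_2\le1$. Therefore
$$\|\hat\phi_t-\phi(\theta^*)\|_{V_t}\le R:=S\sqrt{\Lambda+2\ln(4/\delta)}+1+2^{d+2}.$$

Take the band with center $\langle\hat\phi_t,a_t(x)\rangle$ and half-width $R\|a_t(x)\|_{V_t^{-1}}+1/T+\beta\bar\sigma_{t-1}(x)$. It satisfies (B1). The elliptical potential lemma [16, Lemma 11] gives $\sum_t\min\{1,\|a_t\|^2_{V_t^{-1}}\}\le2\Lambda$. Hence, on every run,
$$\sum_tw_t^2\le12\Big[2\Lambda(R+\beta)^2+1+\beta^2\sum_t\bar\sigma_{t-1}^2(x_t)\Big]=\tilde O(G_T).\qquad\square$$

### A.2 Regret of Selection Rules

For a selection rule, let $v_t$ be the largest value among the draws whose candidate is $x_t$. Put $C'=C+8\beta^2$.

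**Lemma 2.** *Suppose Assumption 1 holds, $r\ge2$ and $A\ge0$. Suppose that for every round, history and $u\in\mathbb R$, the probabilities $p=\mathbb P(v_t^1>u\mid\mathcal H_t)$ and $q=\mathbb P(v_t>u\mid\mathcal H_t)$ satisfy*
$$p\le Aq^{1/r}+2q.\tag{2}$$
*Then*
$$\mathrm{BR}_T\le4\sqrt{C'T}+A(6\beta+\ln T)\,C'^{1/r}\,T^{1-1/r}.$$

*Proof.* Let $E_t$ be the event that (B1) holds and that $L_t\le\alpha_t^j\le U_t$ for $j=1,\dots,M$. Each $\alpha_t^j$ has the same conditional law as $\alpha_t^0$, so $\mathbb P(E_t^c)\le(M+1)\delta\le2/T$.

Put $l_t=\max_xL_t(x)$ and $v_t^0=\max_x\alpha_t^0(x)$. Let $Z_t$ and $Z_t^0$ be $v_t-l_t$ and $v_t^0-l_t$, clipped to $[0,2\beta]$.

On $E_t$, the query maximizes an AF that lies in the band. Hence
$$L_t(x_t)\le l_t\le v_t\le U_t(x_t).$$
Moreover, $\Delta_t\le2\beta$ and $\Delta_t\le(v_t^0-l_t)+(l_t-L_t(x_t))$. Together these give
$$Z_t\le w_t,\qquad\Delta_t\le Z_t^0+w_t\qquad\text{on }E_t.\tag{3}$$
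In particular, $\sum_t\mathbb EZ_t^2\le C+4\beta^2\cdot2=C'$.

For $0<z<2\beta$, define
$$\bar p(z)=\frac1T\sum_t\mathbb P(Z_t^0>z),\qquad\bar q(z)=\frac1T\sum_t\mathbb P(Z_t>z).$$
Markov's inequality gives $\bar q(z)\le\min\{1,C'/(Tz^2)\}$. Apply (2) with $u=l_t+z$ and average over histories and rounds. Jensen's inequality gives $\bar p\le A\bar q^{1/r}+2\bar q$. Integrating,
$$\sum_t\mathbb EZ_t^0\le AT\int_0^{2\beta}\min\Big\{1,\frac{C'}{Tz^2}\Big\}^{1/r}dz+2\sqrt{C'T}.$$
For $r\ge3$, the integral is at most $3(2\beta)^{1-2/r}(C'/T)^{1/r}$. For $r=2$, it is at most $(1+\frac12\ln T)\sqrt{C'/T}$, because $C'\ge4\beta^2$.

By Cauchy–Schwarz, $\sum_t\mathbb Ew_t\le\sqrt{C'T}$. Finally, $\mathbb E\max_xf(x)^2\le2\ln|\mathcal X|+2\le\beta^2$. Another application of Cauchy–Schwarz gives
$$\sum_t\mathbb E[\Delta_t\mathbf 1_{E_t^c}]\le T\cdot2\beta\sqrt{2/T}\le\sqrt{C'T}.$$
Summing (3) proves the lemma. $\square$

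The same estimates show that, for $0<z<2\beta$,
$$\mathbb P\Big(\min_t\Delta_t>2z\Big)\le\frac1T\sum_t\mathbb P(\Delta_t>2z)\le A\Big(\frac{C'}{Tz^2}\Big)^{1/r}+\frac{3C'}{Tz^2}+\frac2T.\tag{4}$$

**Proof of Theorem 2.** It suffices to verify (2).

(a) If all $M$ values exceed $u$, so does $v_t$. Hence $q\ge p^M$.

(b) The trimmed rule discards at most $b$ candidates, so $v_t$ is at least the $r$-th largest value. Thus $q\ge\Psi(p):=\mathbb P(\mathrm{Bin}(M,p)\ge r)$.

A binomial variable with an integer mean has that mean as its median [17], so $\Psi(r/M)\ge\frac12$. Retaining each success independently with probability $s\le1$ shows that $\Psi(sp)\ge s^r\Psi(p)$. For $p\le r/M$ we obtain $q\ge\frac12(Mp/r)^r$. For $p>r/M$ we obtain $q\ge\frac12\ge p/2$. In both cases, (2) holds with $A=2r/M$.

(c) Some point $x$ satisfies $\mathbb P(x_t^1=x,\,v_t^1>u\mid\mathcal H_t)\ge p/|\mathcal X|$. If the first $r$ draws all have this property, they form a strict majority, and $v_t>u$. Hence $q\ge(p/|\mathcal X|)^r$. $\square$

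### A.3 Worst-Case Lower Bounds

**A common instance.** The domain consists of two points $a,a'$ and disjoint groups $B_1,\dots,B_N$ of $J$ points each. Let $g,h$ be independent standard Gaussians, and let $\Theta=\{0,\dots,N\}$.

Under every $\theta$, we set $f(a)=g$ and $f(a')=-g/2$. Under $\theta=0$, the function vanishes on all groups. Under $\theta=i\ge1$, it equals $h$ on $B_i$ and vanishes on the other groups. Each kernel has rank at most two. The prior odds of $i$ against $0$ are $p/N$, where $p\le1$ is chosen below.

All models share the same posterior for $g$. Let its mean and standard deviation be $m$ and $s>0$. The UCBs at $a$ and $a'$ are $m+\beta s$ and $(-m+\beta s)/2$. The larger of them is positive, and almost surely they differ. Call the corresponding point $a_t$. On $B_i$, every model other than $i$ has mean and variance zero. Thus model $0$ proposes $a_t$, and model $i$ proposes a point of $\{a_t\}\cup B_i$.

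Write $\mathbb P_i$ for the law given $\theta^*=i$. Let $W_{i,t}$ be the likelihood ratio of $i$ against $0$ after $t$ observations. It equals $1$ until $B_i$ is queried, and the posterior probability of $i$ is at most $pW_{i,t}/N$.

Let $\mathcal A_i$ be the event that $B_i$ is never queried. We claim that
$$\frac1N\sum_i\mathbb P_0(\mathcal A_i)\ge\frac12\quad\Longrightarrow\quad\mathrm{BR}_T\ge c\,pT.\tag{5}$$
Indeed, runs under $\mathbb P_i$ and $\mathbb P_0$ can be coupled to agree until $B_i$ is queried. Under this coupling, $h$ is independent of $(g,\mathcal A_i)$. On $\mathcal A_i\cap\{|g|\le2\}$, each round under $\mathbb P_i$ costs at least $(h-2)_+$. Model $i$ has prior probability at least $p/(2N)$, and $\mathbb P(|g|>2)<0.05$. Hence $\mathrm{BR}_T\ge\frac p2\cdot0.45\cdot T\,\mathbb E(h-2)_+$, proving (5).

The average $W_t=N^{-1}\sum_iW_{i,t}$ is a nonnegative martingale under $\mathbb P_0$ with $W_0=1$. So $\mathbb P_0(\sup_tW_t>4)\le\frac14$. When $W_{t-1}\le4$, each draw is nonzero with probability at most $4p$. Suppose that
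$$\mathbb P_0\Big(x_t\in\bigcup_iB_i\ \Big|\ \mathcal H_t\Big)\le\frac N{4T}\quad\text{whenever }W_{t-1}\le4.\tag{6}$$
Then the expected number of groups queried in such rounds is at most $N/4$. It follows that $N^{-1}\sum_i\mathbb P_0(\mathcal A_i^c)\le\frac14+\frac14$, so (5) applies.

**Proof of Theorem 3(a).** Take $J=1$ and $p=\frac r{16eM}(N/T)^{1/r}$. A $b$-robust rule queries $a_t$ unless at least $r$ draws are nonzero. When $W_{t-1}\le4$, that has probability at most
$$\binom Mr(4p)^r\le\Big(\frac{4eMp}r\Big)^r\le\frac N{4T}.$$
Thus (6) holds, and (5) gives the second term of the bound.

The first term follows from the classical argument of [18]. Take $N$ points and a uniform $\theta^*\in\{1,\dots,N\}$. Let $f$ equal $\varepsilon h$ at point $\theta^*$ and zero elsewhere, with $\varepsilon=\frac14\sqrt{N/T}$. Condition on a value $h\in[1,2]$. Let $n_i$ count the queries at point $i$, and let $\mathbb E_0$ refer to $f=0$. Pinsker's inequality gives $\mathbb E_in_i\le\mathbb E_0n_i+T\varepsilon\sqrt{\mathbb E_0n_i}$. The average of the right side over $i$ is at most $T/N+T/4\le3T/4$. Every rule therefore has $\mathrm{BR}_T\ge\mathbb P(1\le h\le2)\,\varepsilon T/4$. The larger of the two lower bounds is at least half their sum. $\square$

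**Proof of Theorem 3(b).** Take $J=4M^2T$ and $p=\frac18(N/T)^{1/M}$. Place $a$ and $a'$ at $\pm\frac12$ times the first coordinate vector. Place the group points at unit vectors orthogonal to it, with pairwise inner products at most $\frac13$. Normalized random sign vectors and Hoeffding's inequality provide such points in dimension $O(\ln(NJ))$.

Every group point is at distance $\varrho=\sqrt{5/4}$ from $a_t$. Distinct group points are at distance at least $\varrho'=\sqrt{4/3}>\varrho$.

Suppose $n_0\ge1$ candidates equal $a_t$, and the other $n_1=M-n_0$ are distinct group points. The sum of distances from $a_t$ is $n_1\varrho$. From any candidate in a group, it is at least $n_0\varrho+(n_1-1)\varrho'$. This is strictly larger, because $M\ge3$ implies $n_0\ge2$ or $n_1\ge2$. So the medoid is $a_t$.

A group is therefore queried only if all draws are nonzero or two candidates coincide within a group. Since ties are broken uniformly, when $W_{t-1}\le4$ this has probability at most
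$$(4p)^M+\binom M2\frac1J\le\frac N{8T}+\frac1{8T}\le\frac N{4T}.$$
Thus (6) holds, and (5) proves the claim. $\square$

**Proof of Theorem 1(a).** Take $J=1$ and $p=\min\{1,\,rN/(2eMT^{1/r})\}$. The aggregated AF is positive at $a_t$. It is zero on $B_i$ unless at least $r$ draws equal $i$. Both statements also hold when means and standard deviations are aggregated separately.

Until $B_i$ is queried, each draw equals $i$ with probability at most $p/N$. Hence
$$\mathbb P_0(\mathcal A_i^c)\le T\Big(\frac{eMp}{rN}\Big)^r\le\frac12,$$
and (5) applies. $\square$

**Proof of Theorem 1(b).** Take points $a,z_1,\dots,z_N$ and a uniform $\theta^*\in\{1,\dots,N\}$. Let $g\sim\mathcal N(0,\frac12)$ and $h\sim\mathcal N(0,1)$ be independent. Under $\theta=i$, set $f(a)=g$ and $f(z_i)=g+h/(2\beta)$, and let $f$ vanish elsewhere.

While only $a$ has been queried, the hyperposterior is uniform and all models have the same UCB $u_t$ at $a$. At $z_i$, model $i$ has UCB at most $u_t+\frac12$, and the other models have UCB zero. If $u_t\ge1$ and no model is drawn more than $M/2$ times, the mean UCB at each $z_i$ is at most $(u_t+\frac12)/2<u_t$. The rule then queries $a$ again.

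Along the sequence that always queries $a$, the event that $u_t\ge g\ge1$ for all $t$ has probability at least $\mathbb P(g\ge1)-Te^{-\beta^2/2}\ge0.06$. Independently, the probability that some round has a strict majority of equal draws is at most $T2^MN^{-\lfloor M/2\rfloor}\le\frac12$. Both events are independent of $h$.

So with probability at least $0.03$, independently of $h$, only $a$ is queried. Each round then costs at least $h_+/(2\beta)$, which gives $\mathrm{BR}_T\ge cT/\beta$. $\square$

### A.4 Lower Bound for a Fixed Prior

**Proof of Theorem 4.** Put $r=b+1$, and let $\lambda$ be the noise variance. By the eigenvalue condition, the prior density $\pi$ of $f\in\mathbb R^{\mathcal X}$ satisfies
$$e^{-c_0(1+\|f\|^2)}\le\pi(f)\le e^{c_0}.$$
The candidates are the maximizers of independent samples from the posterior of $f$.

Fix $\varepsilon\in(0,1)$ and a large integer $n$, independent of $T$. Define $D>0$ by
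$$\frac{nD^2}{2\lambda}=\frac{(1+\varepsilon)\ln T}r.$$
Choose $a\in\mathcal X$, and consider the box of unit volume
$$Q=\{f:\ f(a)\in[0,1],\ f(x)\in[-D-1,-D]\text{ for all }x\ne a\}.$$
The constants $c_1,c_2$ below depend on neither $n$ nor $T$. Positive constants $c(n)$ may depend on $n$ but not on $T$.

*Step 1: for $f\in Q$, some point is queried at most $n$ times.* Generate the noise from a separate independent sequence for each point. Consider the event that all running averages of all these sequences lie in $[-1,1]$. Šidák's inequality [19] bounds the probability of an intersection of symmetric coordinate events for a centered Gaussian vector below by the product of their probabilities. The infinite product converges to a positive number here, so the event has positive probability, independent of $T$.

Condition on $f\in Q$ and on noise sequences in this event. At all times, the empirical means of queried points then satisfy
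$$\bar y_a\in[-1,2],\qquad\bar y_x\in[-D-2,-D+1]\quad(x\ne a).$$

Suppose only $a$ has been queried, at most $n^2$ times. The posterior probability that $a$ is optimal is positive and continuous in $\bar y_a$, and hence at least $c(n)$. A robust rule follows unanimous candidates. So the first $n^2$ queries are all at $a$ with probability at least $c(n)$, after adjusting this constant. Condition on this as well.

Now consider any later round in which every $x\ne a$ has at least $n$ observations. Let $n_x$ be the observation counts. The posterior has density proportional to $\pi$ with respect to $\mathsf G=\bigotimes_x\mathcal N(\bar y_x,\lambda/n_x)$. Jensen's inequality gives $\mathbb E_{\mathsf G}\pi\ge e^{-O(D^2)}$, uniformly in $n$.

Under $\mathsf G$, the difference $f(a)-f(x)$ has mean at least $D-2$. Its variance is at most $\lambda(n^{-1}+n^{-2})\le\lambda/(n-1)$. Thus the posterior probability that $a$ is not optimal is at most
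$$\exp\Big(c_1D^2-\frac{(n-1)(D-2)^2}{2\lambda}\Big)\le T^{-(1+\varepsilon/2)/r},$$
provided first $n$ and then $T$ are large enough.

A query other than $a$ requires at least $r$ candidates different from $a$. The probability that this happens in any such round is at most $T\cdot2^MT^{-1-\varepsilon/2}\le\frac12$ for large $T$. If it never happens, then either some $x\neq a$ never reaches $n$ observations, or the last point to reach $n$ observations receives no more.

For $x\ne a$, let $E_x$ be the event that $x$ is queried at most $n$ times and that its final empirical mean, if defined, lies in $[-D-2,-D+1]$. We have shown that
$$\sum_{x\ne a}\mathbb P_f(E_x)\ge c(n)\qquad\text{for every }f\in Q.$$

*Step 2: change of measure.* Let $f^x$ be obtained from $f\in Q$ by adding $D+3$ at $x$. Then $f^x(x)\in[2,3]$, and every other value is at most $1$. On $E_x$, the regret under $f^x$ is at least $T-n$.

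The two functions differ only at $x$. On $E_x$, the likelihood ratio of $f^x$ against $f$ is therefore at least $\exp(-n(D+5)^2/(2\lambda))$. The shifted boxes $\{f^x:f\in Q\}$ are disjoint, and $\pi\ge e^{-c_2D^2}$ on each of them. Hence
$$\begin{aligned}
\mathrm{BR}_T&\ge(T-n)\sum_{x\ne a}\int_Q\pi(f^x)\,\mathbb P_{f^x}(E_x)\,df\\
&\ge c(n)\,(T-n)\exp\Big(-c_2D^2-\frac{n(D+5)^2}{2\lambda}\Big)\\
&\ge T^{\,1-(1+2\varepsilon)/r},
\end{aligned}$$
again for large $n$ and then large $T$. Since $\varepsilon$ was arbitrary, the theorem follows. $\square$
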